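\documentclass{article}
\newcommand{\no}{\mathit{not}\;}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Body}{\mathit{Body}}
\newenvironment{statement}[1]
  {\par\medskip\noindent{\bf #1.}\ \slshape}{\par\medskip}

\begin{document}

\title{\bf A Direct Proof\\ of the Generalized Fages' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babovich, Erdem and Lifschitz showed that if a nondisjunctive logic program
is tight on a consistent set of literals, then that set is an answer set
exactly when it is closed under and supported by the program.  We prove
this theorem in full, allowing infinite programs, classical negation,
constraints and ordinal levels.  Once both conditions are written in terms
of the same operator, each direction takes one line of inclusions.  The
ingredients are classical; what we remove is the auxiliary lemmas, the
argument by contradiction and the construction of a least model that occur
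in various earlier proofs.  We also observe that the one induction that
remains follows from the theorem itself.
\end{abstract}

\section{Introduction}

The subject of this note is the proof of a theorem that connects answer
sets \cite{gl91} with program completion \cite{cla78}.  The theorem is of
interest in answer set programming because it tells us when the search for
answer sets can be left to a satisfiability solver.

Every answer set for a program is closed under its rules, and is supported
by them in the sense of \cite{abw88}.  Support, however, can be circular.
Fran\c{c}ois Fages \cite{fag94} excluded circularity by assigning levels to
atoms so that the head of each rule lies above the positive part of its
body.  Lifschitz \cite{lif96} extended Fages' result to infinite programs
with classical negation.  Babovich, Erdem and Lifschitz \cite{bel00} then
noticed that only the members of the candidate answer set need levels.
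Take, for instance, the program
\begin{equation}\label{ex}
\begin{array}{l}
p \leftarrow \no q,\\
q \leftarrow \no p,\\
r \leftarrow p,\\
p \leftarrow r,q.
\end{array}
\end{equation}
Its last two rules violate Fages' condition.  But for the candidate
$\{p,r\}$ the last rule can be disregarded, and we can place $r$ above $p$.

The proof in \cite{bel00} has two stages.  A lemma on programs without
negation as failure is proved by contradiction; then closure, supportedness
and tightness are each carried over to the reduct, so that the lemma can be
applied.  This gives one direction.  The other is left to the reader, and
is written out in \cite{el03}.  Other proofs of Fages-style theorems
\cite{hw05,lt06} compare the candidate set with a model built by iteration.

The idea of the proof below is to describe the program and its reduct by a
single operator, so that nothing has to be carried from one to the other,
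and to compare the candidate with an arbitrary closed set, so that nothing
has to be built.

First we prove the theorem, from the definitions alone.  Then we check that
the same argument applies to rules with nested expressions in the body.  In
the last section the proof is compared with its predecessors.

\section{The Theorem and Its Proof}

A {\sl program} is a set, possibly infinite, of {\sl rules}
\begin{equation}\label{rule}
\Head\leftarrow L_1,\dots,L_m,\no L_{m+1},\dots,\no L_n
\end{equation}
($n\geq m\geq 0$).  Here $L_1,\dots,L_n$ are literals, that is, atoms or
their classical negations, and $\Head$ is either a literal or $\bot$.  The
appendix recalls the meaning of ``closed,'' ``supported'' and ``answer
set.''

Following \cite{bel00}, we call a program $\Pi$ {\sl tight} on a set $X$ of
literals if some function $\lambda$ from $X$ to ordinals satisfies
$$\lambda(L_1),\dots,\lambda(L_m)<\lambda(\Head)$$
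for all rules (\ref{rule}) of $\Pi$ with $\Head,L_1,\dots,L_m\in X$.

\begin{statement}{Theorem \cite{bel00}}
Let a program $\Pi$ be tight on a consistent set $X$ of literals.  Then $X$
is an answer set for $\Pi$ iff $X$ is closed under and supported by $\Pi$.
\end{statement}

The operator in the proof is the immediate consequence operator \cite{vk76}
of the reduct, and the view of closed supported sets as fixpoints comes
from \cite{abw88}.  The left-to-right step is borrowed from the proof of
the Knaster--Tarski theorem \cite{tar55}.

\medskip\noindent{\bf Proof:}
For any set $Y$ of literals, let $T(Y)$ be the set of heads of the rules
(\ref{rule}) in $\Pi$ such that $L_1,\dots,L_m\in Y$ and
$L_{m+1},\dots,L_n\notin X$.  Enlarging $Y$ can only enlarge $T(Y)$.  In
this notation the definitions read:
\begin{itemize}
\item $X$ is an answer set for $\Pi$ iff it is minimal among the sets $Y$
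with $T(Y)\subseteq Y$;
\item $X$ is closed under and supported by $\Pi$ iff $T(X)=X$.
\end{itemize}

Left-to-right: from $T(X)\subseteq X$ we get
$$T(T(X))\subseteq T(X),$$
so that $T(X)=X$ by the minimality of $X$.

Right-to-left: let $T(X)=X$ and $T(Y)\subseteq Y$.  We show by induction on
$\lambda(L)$ that every $L\in X$ belongs to $Y$.  Let $X_L$ be the set of
elements of $X$ of level less than $\lambda(L)$.  Since $L\in T(X)$,
tightness gives $L\in T(X_L)$.  By the induction hypothesis
$X_L\subseteq Y$, so that
$$L\in T(X_L)\subseteq T(Y)\subseteq Y.$$
This completes the proof.
\medskip

Constraints and classical negation need no separate treatment.  If $Y$
violates a constraint of the reduct then $\bot\in T(Y)$, and the inclusion
$T(Y)\subseteq Y$ fails, as it should.  Minimality of $X$ involves only
subsets of $X$, and these are all consistent sets of literals; this applies
in particular to $T(X)$ in the left-to-right part.

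For instance, if $\Pi$ is (\ref{ex}) and $X=\{p,r\}$ then $T(X)=X$.  The
induction has two steps, $p\in T(\emptyset)$ and $r\in T(\{p\})$, and they
show that $X$ is an answer set.

When $\Pi$ is finite and has no classical negation, and $X$ consists of
atoms, the completion formula for $H$ holds in $X$ iff $H$ belongs to both
of the sets $X$, $T(X)$ or to neither.  Thus the completion, too, expresses
that $T(X)=X$, and we recover Corollary~1 of \cite{bel00}:

\begin{statement}{Corollary}
Let a finite program $\Pi$ without classical negation be tight on a set $X$
of atoms.  Then $X$ is an answer set for $\Pi$ iff it is a model of the
completion of $\Pi$.
\end{statement}

\section{Programs with Nested Expressions}

As a further test of the argument, consider the extension of the theorem
due to Erdem and Lifschitz \cite[Theorem~1]{el03}.  The body of a rule
$\Head\leftarrow\Body$ may now be any formula built from literals, $\top$
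and $\bot$ using conjunction, disjunction and negation as failure.  We take
tightness on $X$ in its level mapping form \cite[Proposition~3]{el03}: if
$\Head\in X$ and $X\models\Body$, then $\lambda(L')<\lambda(\Head)$ for
every $L'\in X$ that is among the literals of $\Body$ outside the scope of
negation as failure.

Let $T(Y)$ be the set of heads of the rules for which $Y\models\Body^X$.
Since $\Body^X$ is built by conjunction and disjunction only, $T$ is
monotone.  Since $\Body^X$ is obtained by replacing subformulas with their
truth values in $X$, the set $X$ satisfies $\Body^X$ iff it satisfies
$\Body$.  So the definitions read in terms of $T$ as before.

It remains to check the step that uses tightness.  If $L\in X$ belongs to
$T(X)$, take a rule $L\leftarrow\Body$ with $X\models\Body^X$.  By
tightness, every literal of $\Body^X$ that is in $X$ is in $X_L$.  Hence
$X$ and $X_L$ agree on the literals of $\Body^X$, and $L\in T(X_L)$.  The
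rest of the proof is unchanged.

\section{Discussion}

The closest earlier proofs are the following.
\begin{enumerate}
\item[(i)]
In \cite{bel00}, one direction is proved using a lemma, a minimal
counterexample and three assertions about the reduct.  Above, the
definition of $T$ makes the lemma and these assertions unnecessary:
tightness is applied once, to a rule of $\Pi$ itself.
\item[(ii)]
In \cite{el03}, both directions are proved, for nested expressions, using
six lemmas.  Lemmas~1, 3(i) and~4 of that paper are the three facts about
formulas noted in the previous section.  The others treat each direction
for programs without negation as failure (Lemmas~2 and~5) and relate a
program to its reduct (Lemmas~3(ii), 3(iii) and~6).  The proof in Section~2
takes the place of all of these others.
\item[(iii)]
Hitzler and Wendt \cite[Theorems~3.1 and~3.3]{hw05} prove Fages' level
mapping characterization of the stable models of normal programs by
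induction on levels.  They use the iterates of the consequence operator and
the theorem that their union is the least model, and then pass to the
reduct.  Liu and Truszczy\'nski \cite{lt06} proceed similarly for programs
with monotone constraints, using canonical computations.  Our induction is
of the same kind, but it needs neither iterates nor the existence of a
least model.
\end{enumerate}
Fages' theorem has also been formalized in Lean \cite{hig26}; that paper
does not print the proof, and our comparison does not cover its source
code.

The original proof was already short, and the simplification offered here
is one of structure, not a new principle.  In particular, induction on
levels is the positive form of the minimal counterexample argument of
\cite{bel00}.  That step cannot be replaced by anything weaker, in the
following sense.

Let $\prec$ be a binary relation on a set $W$.  Say that $\prec$ {\sl
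admits induction} if $W$ is the only subset of $W$ that contains an element
$w$ whenever it contains all $v\prec w$.  Define {\sl $\prec$-tightness} in
the same way as tightness, with $W$ and $\prec$ in place of the ordinals
and $<$.

\begin{statement}{Proposition}
The theorem holds with $\prec$-tightness in place of tightness, for all
programs over all sets of atoms, iff $\prec$ admits induction.
\end{statement}

The construction below is the familiar infinite chain
$p_0\leftarrow p_1$, $p_1\leftarrow p_2,\dots$, adapted to an arbitrary
relation.

\medskip\noindent{\bf Proof:}
Right-to-left: induction is the only property of ordinals used in
Section~2.  Left-to-right: let $S\subseteq W$ contain $w$ whenever it
contains all $v\prec w$, and let $U=W\setminus S$.  Then for each $u\in U$
there is $v\in U$ with $v\prec u$.  Consequently the set
$X=\{p_u:u\in U\}$ is supported by the program
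$$p_u\leftarrow p_v\qquad(u,v\in U,\ v\prec u).$$
It is closed under this program because it contains all the heads, and the
program is $\prec$-tight on $X$ with $\lambda(p_u)=u$.  So $X$ is an answer
set.  But the program is its own reduct, and $\emptyset$ is closed under
it.  By minimality $X=\emptyset$, that is, $S=W$.

\section*{Appendix: Definitions}

The definitions are those used in \cite{bel00} and, for nested expressions,
in \cite{el03}.  Throughout, $X$ is a consistent set of literals.

The body of rule (\ref{rule}) {\sl holds} in $X$ if $L_1,\dots,L_m\in X$
and $L_{m+1},\dots,L_n\notin X$.  The set $X$ is {\sl closed under} a
program $\Pi$ if it contains the head of every rule of $\Pi$ whose body
holds in $X$.  (As $\bot$ is not a literal, no such rule may be a {\sl
constraint}, that is, have the head $\bot$.)  It is {\sl supported by}
$\Pi$ if each of its elements is the head of a rule of $\Pi$ whose body
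holds in $X$.

The {\sl reduct} $\Pi^X$ contains the rule $\Head\leftarrow L_1,\dots,L_m$
for each rule (\ref{rule}) of $\Pi$ with $L_{m+1},\dots,L_n\notin X$, and
no other rules.  The set $X$ is an {\sl answer set} for $\Pi$ if it is
closed under $\Pi^X$ and none of its proper subsets is.

The {\sl completion} of a finite program without classical negation has one
formula $H\equiv B_1\vee\dots\vee B_k$ for each $H$ that is an atom or
$\bot$.  Here $B_1,\dots,B_k$ are the bodies of the rules with the head
$H$, with commas read as $\wedge$ and negation as failure as $\neg$.

For nested expressions, a literal holds in $X$ if it belongs to $X$, the
formula $\no F$ holds if $F$ does not, and $\top$, $\bot$, conjunction and
disjunction have their usual meaning.  We write $X\models F$ if $F$ holds
in $X$.  The formula $F^X$ results from replacing each maximal subformula
$\no G$ of $F$ with $\bot$ if $X\models G$, and with $\top$ otherwise.  The
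reduct of a program is formed by replacing each body $\Body$ with
$\Body^X$.  Closed sets, supported sets and answer sets are then defined as
above.

\end{document}
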